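# Discounted $k$FW: optimal finite convergence for Frank-Wolfe with the $k$ best directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$FW method of Ding, Fan and Udell minimizes a smooth convex function by searching over the $k$ best directions of the linearized objective. Under strict complementarity and quadratic growth, it solves problems over polytopes and group norm balls in about $4L^3D^4/(\gamma\delta^2)$ iterations. We modify the search by offering the centroid of the $k$ directions at a discount. The resulting method has no parameter other than $k$. If $k$ is at least twice the sparsity of the solution, it finds an exact minimizer within $44LD^2/\delta+1$ iterations, and quadratic growth is not needed. On polytopes this order is optimal among deterministic methods using the same oracle, while the original $k$FW can need order $\delta^{-2}$ iterations for every $k\ge2$. On spectrahedra and nuclear norm balls the same method converges linearly, without a burn-in phase and without quadratic growth.

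## 1 Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega. \tag{1}$$

The function $f$ is convex on a Euclidean space and has an $L$-Lipschitz gradient there. The set $\Omega$ has diameter $D$ and is a polytope, a unit group norm ball, the spectrahedron or the unit nuclear norm ball. We call the last two the *matrix sets*.

**Frank-Wolfe and $k$FW.** The Frank-Wolfe method [FW56, Jag13] alternates a linear optimization oracle (LOO) with a line search. Ding, Fan and Udell [DFU20] strengthened both steps. Their $k$LOO returns the $k$ best directions, and their $k$ direction search ($k$DS) minimizes $f$ over these directions and the current iterate.

Suppose that the solution has sparsity $r_\star\le k$, that strict complementarity holds with gap $\delta$, and that $f$ grows quadratically with constant $\gamma$. They prove that $k$FW terminates within $4L^3D^4/(\gamma\delta^2)+1$ iterations on polytopes and group norm balls. On the matrix sets it converges linearly after $72L^3/(\gamma\delta^2)$ iterations [DFU20, Theorems 7 and 10].

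**The quadratic cost of identification.** Put $K=LD^2/\delta$. The optimal face is recognized once the gradient is within $\delta/D$ of its optimal value. This is guaranteed at objective error of order $\delta^2/(LD^2)$, which a $1/t$ rate reaches after $K^2$ iterations. Garber [Gar25] recently obtained burn-in bounds without quadratic growth, but the dimension-free ones are still quadratic in $1/\delta$. For $k$FW itself, Example 11 shows that the exponent is real.

**Key insight: discount the centroid.** Let $\Omega$ be a polytope and $k\ge 2r_\star$. Whatever its input, at least half of the vertices returned by the $k$LOO lie outside the optimal face. We cannot tell which ones, but their centroid $u$ must satisfy
$$\langle\nabla f(x_\star),u-x_\star\rangle\ge\delta/2 .$$
So we may subtract any $\rho<\delta/2$ from the cost of using $u$ without changing the minimizers.

The discounted centroid beats every vertex that the oracle left out by a margin of $\rho$. An omitted vertex can therefore matter only if the search moves the gradient by more than $\rho/D$. Such a move lowers the discounted objective by $\rho^2/(2LD^2)$, and only $O(\rho)$ of decrease is available. The method finds a suitable $\rho$ by itself.

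**Computational efficiency.** An iteration uses one $k$LOO and one $k$DS with a single extra scalar variable. Storage exceeds that of $k$FW by two scalars. Table 1 compares the guarantees.

*Table 1. Iterations under strict complementarity, with $K\ge2$ and $\kappa=L/\gamma$. Constants, and the scale of the accuracy $\varepsilon$, are omitted. The row for [Gar25] counts LOO calls. Only the first row assumes quadratic growth.*

| Method | Polytope, group norm ball (exact solution) | Matrix sets (accuracy $\varepsilon$) |
|---|---|---|
| $k$FW [DFU20], $k\ge r_\star$ | $\kappa K^2$ | $\kappa K^2+(\kappa+K)\log\frac1\varepsilon$ |
| Accelerated FW [Gar25] | none | $K^2\log\frac1\varepsilon+\varepsilon^{-1/2}$ |
| Algorithm 1, $k\ge2r_\star$ | $K$ (Theorem 5) | $K\log\frac1\varepsilon$ (Theorem 6) |
| Algorithm 1, then momentum | | $K\log K+\sqrt K\log\frac1\varepsilon$ (Theorem 8) |
| Lower bound, any $k$ | $K$ on polytopes (Theorem 9) | |

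**Paper organization.** Section 2 describes the oracles and the method. Section 3 gives the guarantees and the lower bounds. Section 4 discusses related work. The appendices contain the remaining proofs.

**Notation.** Let $C=LD^2$. Fix a minimizer $x_\star$ and put $y_\star=\nabla f(x_\star)$ and $h(x)=f(x)-f(x_\star)$. Matrices carry the Frobenius norm. We use the standard inequality [Nes04, Theorem 2.1.5]

$$f(x)\ge f(x')+\langle\nabla f(x'),x-x'\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(x')\|^2. \tag{2}$$

For $x\in\Omega$ it gives

$$h(x)\ge\langle y_\star,x-x_\star\rangle+\tfrac1{2L}\|\nabla f(x)-y_\star\|^2,\qquad \langle y_\star,x-x_\star\rangle\ge0. \tag{3}$$

In particular, $y_\star$ does not depend on the choice of minimizer.

## 2 Subproblem oracles with a discount

### 2.1 The $k$ best directions

We recall the $k$LOO of [DFU20] in a notation that covers all four sets. An input $y$ determines values $\ell_1(y)\le\dots\le\ell_N(y)$, and we assume $1\le k<N$. The oracle returns points $v_1,\dots,v_k$ with $\langle y,v_i\rangle=\ell_i(y)$, and a convex *search set* $S\subseteq\Omega$ containing them. Ties are broken arbitrarily.

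- **Polytope.** The $\ell_i$ are the values $\langle y,v\rangle$ at the vertices. The $v_i$ are distinct vertices, and $S$ is their convex hull.
- **Group norm ball** $\{x:\sum_G|x_G|\le1\}$, for a partition of the coordinates and any base norm $|\cdot|$. The $\ell_i$ are the values $-|y_G|_*$. The $v_i$ are unit vectors supported on $k$ distinct groups, and $S$ consists of the points of $\Omega$ supported on those groups.
- **Spectrahedron** $\{X\succeq0:\operatorname{tr}X=1\}$. The $\ell_i$ are the eigenvalues of $y$, and $v_i=a_ia_i^\top$ for orthonormal eigenvectors $a_i$. Here $S=\{X\in\Omega:X=PXP\}$, where $P=\sum_{i\le k}a_ia_i^\top$.
- **Nuclear norm ball.** Here $\ell_i=-\sigma_i(y)$, and $v_i=-a_ib_i^\top$ for orthonormal left and right singular vectors. Also $S=\{X\in\Omega:X=PXQ\}$, with $P$ as above and $Q=\sum_{i\le k}b_ib_i^\top$.

In each case $\ell_1(y)=\min_{x\in\Omega}\langle y,x\rangle$. The set $\Omega$ is the convex hull of its *atoms*: the vertices, the unit vectors supported on one group, or its rank-one matrices of norm one.

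The *centroid* of the output is $u=\frac1k\sum_{i\le k}v_i$. For every $y'$,

$$\langle y',u\rangle\ge\frac1k\sum_{i\le k}\ell_i(y'),\qquad\text{with equality for } y'=y. \tag{4}$$

For the first two sets this holds because the vertices or groups are distinct. For the matrix sets it is Ky Fan's principle.

### 2.2 The discounted direction search

The original $k$DS minimizes $f$ over $\operatorname{conv}(\{x\}\cup S)$. We attach to the iterate a number $m\in[0,1]$, the total weight that it places on present and past centroids. Put
$$\widehat S=\operatorname{conv}\big((S\times\{0\})\cup\{(u,1)\}\big).$$
Given a discount $\rho$, the *discounted $k$DS* solves

$$\text{minimize } f(x')-\rho m'\quad\text{subject to } (x',m')\in\operatorname{conv}\big(\{(x,m)\}\cup\widehat S\big). \tag{5}$$

Explicitly, $x'=\alpha x+\beta u+(1-\alpha-\beta)s$ and $m'=\alpha m+\beta$, with $s\in S$, $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. The only new variable is $\beta$, and $x'$ remains feasible.

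> **Algorithm 1 (discounted $k$FW).** Input: $x_{-1}\in\Omega$ and $k$.
>
> Let $x_0$ be the centroid for the input $\nabla f(x_{-1})$. Set $m_0=1$ and $\rho_{-1}=+\infty$. For $t=0,1,\dots$:
>
> 1. **$k$LOO.** With input $y_t=\nabla f(x_t)$, obtain $S_t$, $u_t$ and the Frank-Wolfe gap $g_t=\langle y_t,x_t\rangle-\ell_1(y_t)$. Stop if $g_t=0$.
> 2. **Discount.** If $g_t<\frac32\rho_{t-1}m_t$, *reset* $\rho_t=g_t/(2m_t)$. Otherwise keep $\rho_t=\rho_{t-1}$.
> 3. **Discounted $k$DS.** Solve (5) with data $(x_t,m_t,S_t,u_t,\rho_t)$ to obtain $(x_{t+1},m_{t+1})$.

Iteration $0$ is a reset, and each later reset multiplies the discount by less than $3/4$. We write $h_t=h(x_t)$, so that $h_t\le g_t$ by convexity. As in [DFU20], subproblems are solved exactly.

## 3 Theoretical guarantees

### 3.1 Analytical conditions

**Definition 1.** The *mean gap* $\Delta$ and the *outer gap* $\xi$ are
$$\Delta=\frac1k\sum_{i\le k}\big(\ell_i(y_\star)-\ell_1(y_\star)\big),\qquad \xi=\ell_{k+1}(y_\star)-\ell_1(y_\star)\ \ge\Delta .$$

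Our main results need only $\Delta>0$, which says that fewer than $k$ of the values $\ell_i(y_\star)$ are minimal. The minimizer need not be unique.

Strict complementarity, as defined in [DFU20], means that $x_\star$ is unique, lies on the boundary of $\Omega$, and has $-y_\star$ in the relative interior of its normal cone. The sparsity $r_\star$ is the number of vertices of the smallest face containing $x_\star$, the number of its nonzero groups, or its rank. By [DFU20, Lemma 11], the first $r_\star$ values $\ell_i(y_\star)$ are then equal, and the next exceeds them by the gap $\delta>0$. Hence, for $k\ge r_\star$,

$$\Delta\ge(1-r_\star/k)\,\delta,\qquad \xi\ge\delta. \tag{6}$$

Each of the four sets has the following property: whatever the oracle omits can be replaced by a point that it returned.

**Lemma 2 (Replacement).** *Let $S$ be the search set for $y$. Form $\widehat S$ from any point $u\in S$, and put $\theta=\ell_{k+1}(y)-\langle y,u\rangle$. For every $v\in\Omega$ there is $(w,\mu)\in\widehat S$ with $\langle y,w-v\rangle\le-\mu\theta$ and*

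- *$\|w-v\|\le\mu D$ on a polytope or group norm ball;*
- *$\|w-v\|^2\le2\mu$ on a matrix set.*

*Proof.* The triples $(v,w,\mu)$ with these properties form a convex set, so we may assume that $v$ is an atom. On a polytope or group norm ball, take $(w,\mu)=(v,0)$ if $v\in S$. Otherwise $\langle y,v\rangle\ge\ell_{k+1}(y)$, and we take $(w,\mu)=(u,1)$. The matrix sets are treated in Appendix A. ∎

When $u$ is the centroid, $\theta\ge0$.

### 3.2 Guarantees for discounted $k$FW

Put $e_t=\|y_{t+1}-y_t\|$. The next lemma says that a large $e_t$ gives progress, while a small $e_t$ gives a small gap.

**Lemma 3 (One iteration).** *Every iteration that does not stop satisfies*

$$f(x_{t+1})-\rho_tm_{t+1}\le f(x_t)-\rho_tm_t-\frac{e_t^2}{2L}, \tag{7}$$

$$g_{t+1}-\rho_tm_{t+1}\le\begin{cases}\max\{0,\,De_t-\rho_t\}&\text{on a polytope or group norm ball,}\\[2pt] e_t^2/(2\rho_t)&\text{on a matrix set.}\end{cases} \tag{8}$$

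*Proof.* For every feasible point $(w,\mu)$ of (5), optimality gives

$$\langle y_{t+1},x_{t+1}\rangle-\rho_tm_{t+1}\le\langle y_{t+1},w\rangle-\rho_t\mu. \tag{9}$$

Taking $(w,\mu)=(x_t,m_t)$ and using (2) with $x=x_t$, $x'=x_{t+1}$ gives (7).

Next let $v$ minimize $\langle y_{t+1},\cdot\rangle$ over $\Omega$. Take $(w,\mu)$ from Lemma 2 for $y_t$ and $u_t$, so that $\langle y_t,w-v\rangle\le0$. By (9),
$$g_{t+1}-\rho_tm_{t+1}\le\langle y_{t+1},w-v\rangle-\rho_t\mu\le e_t\|w-v\|-\rho_t\mu .$$
Insert the bound on $\|w-v\|$ and maximize over $\mu\in[0,1]$. ∎

Call $t$ *active* if $g_0,\dots,g_t>0$. For active $t$, define the potential
$$\Psi_t=h_t+\rho_t(1-m_t)>0 .$$

**Lemma 4 (Invariants).** *We have $g_0\le\Delta+2C$. For active $t$,*
$$\Delta m_t\le h_t,\qquad \frac\Delta2\le\rho_t\le\frac\Delta2+C,\qquad \max\Big\{h_t,\frac\Delta2\Big\}\le\Psi_t\le2\rho_t .$$
*If $t+1$ is also active, then $\Psi_{t+1}\le\Psi_t-e_t^2/(2L)$.*

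*Proof.* Consider the linear inequality $\langle y_\star,x-x_\star\rangle\ge\Delta m$. It holds on $\Omega\times\{0\}$. Since $\langle y_\star,x_\star\rangle=\ell_1(y_\star)$, (4) shows that it holds at $(u,1)$ for every centroid $u$. By induction it holds at each $(x_t,m_t)$, and (3) gives $\Delta m_t\le h_t\le g_t$. Every reset therefore produces a discount of at least $\Delta/2$.

Let $y_{-1}=\nabla f(x_{-1})$, and let $u_\star$ be a centroid for the input $y_\star$. By (4), $\langle y_{-1},x_0-u_\star\rangle\le0$, and $\langle y_\star,u_\star-v\rangle\le\Delta$ for all $v\in\Omega$. Thus
$$\langle y_0,x_0-v\rangle\le\langle y_0-y_{-1},x_0-u_\star\rangle+\langle y_0-y_\star,u_\star-v\rangle+\Delta\le2C+\Delta .$$
So $g_0\le\Delta+2C$ and $\rho_t\le\rho_0=g_0/2\le\Delta/2+C$.

The decrease of $\Psi$ follows from (7), because $\rho_{t+1}\le\rho_t$ and $m_{t+1}\le1$. At a reset,
$$\Psi_t\le g_t+\rho_t(1-m_t)=\rho_t(1+m_t)\le2\rho_t .$$
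Between resets $\rho_t$ is constant and $\Psi_t$ does not increase, so this bound persists. Finally, $\Psi_t\ge h_t$ and $\Psi_t\ge\Delta m_t+\frac\Delta2(1-m_t)\ge\frac\Delta2$. ∎

We can now prove the main result.

**Theorem 5 (Finite convergence).** *Let $\Omega$ be a polytope or a group norm ball. The iterates of Algorithm 1 satisfy $h_t\le11LD^2/t$ for $t\ge1$. If $\Delta>0$, the algorithm stops at an exact minimizer $x_t$ with*
$$t\le\frac{22LD^2}{\Delta}+1 .$$
*In particular, under strict complementarity with $k\ge2r_\star$, it stops with $t\le44LD^2/\delta+1$.*

*Proof.* Let $t$ be active. The iterations $j<t$ are of two kinds.

*Iterations with $g_{j+1}>\rho_jm_{j+1}$.* By (8), $e_j>\rho_j/D$. Lemma 4 then gives
$$\Psi_{j+1}\le\Psi_j-\frac{\rho_j^2}{2C}\le\Psi_j-\frac{\Psi_j^2}{8C},\qquad\text{so}\qquad\frac1{\Psi_{j+1}}\ge\frac1{\Psi_j}+\frac1{8C}.$$
Since $\Psi$ never increases, there are at most $8C/\Psi_t$ such iterations.

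*Iterations with $g_{j+1}\le\rho_jm_{j+1}$.* Iteration $j+1$ is then a reset with $\rho_{j+1}\le\rho_j/2$. Lemma 4 gives $\rho_0\le\rho_t+C$ and $\rho_t\ge\Psi_t/2$. The number of such iterations is therefore at most
$$\log_2\frac{\rho_0}{\rho_t}\le\log_2\Big(1+\frac{2C}{\Psi_t}\Big)\le\frac{3C}{\Psi_t}.$$

Adding the two counts gives $t\,\Psi_t\le11C$. Since $\Psi_t\ge\max\{h_t,\Delta/2\}$, every active $t$ satisfies $t\,h_t\le11C$ and $t\Delta\le22C$. At the first inactive index the gap is zero, so that iterate is optimal. The last claim follows from (6). ∎

The bound depends neither on the dimension nor on the size or geometry of the optimal face. For comparison, if $r_\star\ge2$ then $\gamma\le L/2$, as one sees by moving within that face. The bound of [DFU20] is then at least $8K^2$.

The same algorithm converges linearly on the matrix sets. The proof is in Appendix B.

**Theorem 6 (Linear convergence without burn-in).** *Let $\Omega$ be a matrix set, let $\varepsilon>0$, and put $\bar\Delta=\max\{\Delta,\varepsilon\}$. Algorithm 1 reaches $h_t\le g_t\le\varepsilon$ for some*
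$$t\le8\Big(1+\frac{18L}{\bar\Delta}\Big)\log\Big(4+\frac{2\bar\Delta}{\varepsilon}\Big).$$

The count is always $O(1+L/\varepsilon)$. Under strict complementarity with $k\ge2r_\star$, it is $O\big((1+L/\delta)\log(2+\delta/\varepsilon)\big)$. Indeed, the bound is nonincreasing in $\bar\Delta$ up to an absolute factor while $\bar\Delta\le L$, and its proof applies with any lower bound on the discounts in place of $\bar\Delta/2$. Appendix B records the precise form.

**Subproblem complexity.** The improvement does not depend on minimizing $f$ exactly in every iteration. Appendix C gives a variant that uses $L$ and $D$. Each of its iterations consists of one gradient, one $k$LOO and one convex quadratic problem over $\widehat S$.

**Theorem 7 (One gradient per iteration).** *On any of the four sets, suppose that $\Delta>0$, $T\ge3$ and $T/\log T\ge8LD^2/\Delta$. After $2T$ iterations, the variant satisfies*
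$$h(x_{2T})\le12LD^2/T^2 .$$
*On a polytope or group norm ball, one further $k$LOO and one ordinary $k$DS then give an exact minimizer.*

Thus the accelerated rate sets in after $O(K\log K)$ iterations when $k\ge2r_\star$. On the matrix sets, momentum also improves the linear rate (Appendix D).

**Theorem 8 (A faster tail).** *Let $\Omega$ be a matrix set, let $0<\Delta\le L$, and let $L$ be known. Algorithm 1, followed by the momentum iteration of Appendix D, finds $x$ with $h(x)\le\varepsilon$ in*
$$O\Big(\frac L\Delta\log\frac{2L}\Delta+\sqrt{\frac L\Delta}\,\log\Big(2+\frac L\varepsilon\Big)\Big)$$
*iterations, each with one $k$LOO and one direction search.*

### 3.3 Limits of the oracle and of undiscounted $k$FW

Theorem 5 is optimal up to a constant factor, even for the simplest strongly convex objective.

**Theorem 9 (Lower bound).** *Fix integers $k,r\ge1$ and $M\ge2$, and let $f(x)=\frac12\|x\|^2$ on $\mathbb R^{4M+1}$. Consider a deterministic method that knows $f$ and one vertex of $\Omega$, and otherwise learns about $\Omega$ only through $k$LOO calls at inputs of its choice. Suppose it outputs a point after at most $M-2$ calls. Then there are a polytope with $D=2$ and a valid $k$LOO for which strict complementarity holds with $r_\star=r$ and $\delta=1/(4M)$, and the output is not the minimizer.*

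Here $LD^2/\delta=16M$, so at least $LD^2/(16\delta)-1$ calls are necessary.

*Proof.* For orthonormal vectors $b_0,c_0$ and $a_i,b_i,c_i$ $(1\le i\le M)$, define
$$V_i=\Big\{a_i+\cos\tfrac{\pi j}{k}\,b_i+\sin\tfrac{\pi j}{k}\,c_i:1\le j\le2k\Big\},\qquad x_\star=\frac1{2M}\sum_{i=1}^Ma_i .$$
If $r=1$, let $F=\{x_\star\}$. Otherwise let $F$ consist of $r$ equally spaced points on the unit circle around $x_\star$ with directions $b_0,c_0$. Put $\Omega=\operatorname{conv}(F\cup V_1\cup\dots\cup V_M)$. Its diameter is $2$.

The points of the $V_i$ have norm $\sqrt2$ and those of $F$ have smaller norm, so all points of the $V_i$ are vertices. The functional $\langle x_\star,\cdot\rangle$ equals $1/(4M)$ on $F$ and $1/(2M)$ on each $V_i$. It therefore exposes the face $\operatorname{conv}F$, which has $r$ vertices and contains $x_\star$ in its relative interior. Since $\nabla f(x_\star)=x_\star$, this point is the minimizer, with the stated $r_\star$ and $\delta$.

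We choose the vectors adaptively. We may assume that exactly $M-2$ calls are made.

1. Fix $a_1,b_1,c_1$ and reveal a point of $V_1$.
2. At call $t$, with input $q_t$, choose $a_{t+1},b_{t+1},c_{t+1}$ orthogonal to all earlier vectors and to $q_1,\dots,q_t$. Return the $k$ best points of $V_1\cup\dots\cup V_{t+1}$.
3. After the output $\hat x$ is produced, choose $a_M,b_M,c_M,b_0,c_0$ orthogonal to all earlier vectors, all inputs and $\hat x$.

Dimension $4M+1$ suffices for these choices.

We check that answer $t$ is valid for the final polytope. Let $\alpha=\min_i\langle q_t,a_i\rangle$. Since $\langle q_t,a_i\rangle=0$ for $i>t$, we have $\alpha\le0$, and the minimum is attained at some $i\le t+1$. This $V_i$ is symmetric about $a_i$, so at least $k$ of its points have value at most $\alpha$. Hence every returned point has value at most $\alpha$. The points of $V_j$ with $j>t+1$ have value $0\ge\alpha$. The points of $F$ have value $\langle q_t,x_\star\rangle\ge\alpha/2\ge\alpha$. So the answer is valid.

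Finally, $\langle\hat x,a_M\rangle=0\ne\langle x_\star,a_M\rangle$. ∎

When $k=r_\star$ the mean gap vanishes, and Theorem 5 gives only the sublinear rate. The original $k$FW covers this case, and it does not need quadratic growth either. The proof is in Appendix E.

**Proposition 10 (Undiscounted $k$FW).** *Suppose $\xi>0$, and let $x_t$ be the iterates of the original $k$FW. On a polytope or group norm ball, $x_{t+1}$ is optimal once $t\ge4L^2D^4/\xi^2$. On a matrix set, $h_{t+1}\le h_t/(1+\xi/(2L))$ once $t\ge64L^2D^2/\xi^2$.*

Running the two methods side by side gives, for every $k\ge r_\star$, termination on polytopes and group norm balls in
$$O\Big(1+\min\Big\{K^2,\ \frac{k}{k-r_\star}K\Big\}\Big)$$
iterations. Without the discount, no choice of $k$ avoids the quadratic dependence.

**Example 11 (The original $k$FW needs order $\delta^{-2}$ iterations).** Fix $k\ge2$ and $0<\delta\le1/4$, and use coordinates $(a,s,q,w)$ on $\mathbb R^4$. Let $\Gamma$ consist of $(0,0)$ and $k-1$ distinct points of the half circle $(s-1)^2+q^2=1$, $s\ge1$. Let $\Omega$ be the pyramid with base vertices $\{\pm1\}\times\Gamma\times\{0\}$ and apex $(0,0,0,1)$. Then $D^2\le8$.

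Define $\psi$ by $\psi(0)=0$ and
$$\psi'(z)=z\ \ (z\le\delta),\qquad \psi'(z)=\delta\ \ (\delta\le z\le2\delta),\qquad \psi'(z)=z-\delta\ \ (z\ge2\delta).$$
Put
$$f=\tfrac12(a^2+s^2+q^2)+\psi(w-s)+\delta(s+w).$$
This function is convex and $3$-smooth. Since $\psi(z)\ge z^2/4$, we have $f(x)\ge\|x\|^2/8$ on $\Omega$. So $x_\star=0$, and quadratic growth holds with $\gamma=1/8$. The gradient at $0$ is $(0,\delta,0,\delta)$. It exposes the edge with endpoints $(\pm1,0,0,0)$, so strict complementarity holds with $r_\star=2$ and gap $\delta$.

Consider an iterate $x=(a,0,0,w)$ with $0<|a|\le4\delta^2$ and $\delta\le w\le2\delta$. Its gradient is $(a,0,0,2\delta)$. By symmetry assume $a>0$. The $k$LOO then returns exactly the $k$ vertices with first coordinate $-1$. Define
$$a^+=-\frac{2\delta w}{1+a},\qquad \eta=\frac{a-a^+}{1+a}\le8\delta^2,\qquad x^+=(1-\eta)x+\eta(-1,0,0,0).$$
Then $x^+=(a^+,0,0,(1-\eta)w)$ and $0<|a^+|\le4\delta^2$.

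If $(1-\eta)w\ge\delta$, the gradient at $x^+$ is $(a^+,0,0,2\delta)$. Its inner product with $x$, and with each returned vertex, equals $-a^+$. So $x^+$ solves the $k$DS. It is the only solution, because $f$ is strongly convex in $(a,s,q)$ and the first coordinate determines the weight on $x$.

Start from $x_0=(\delta^2,0,0,2\delta)$. By induction, $w_t\ge2\delta(1-8\delta^2t)\ge\delta$ for all $t\le1/(16\delta^2)$, and none of these iterates is optimal. For $k\ge3$, Algorithm 1 solves the same problem in $O(1/\delta)$ iterations.

## 4 Conclusion and discussion

Discounting the centroid lets $k$FW make use of the directions outside the optimal face, even though it cannot recognize them. For $k\ge2r_\star$, this determines the deterministic $k$LOO complexity of exact minimization over polytopes to be $\Theta(LD^2/\delta)$.

Our counts are of $k$LOO calls. If one such call costs as much as $k$ LOO calls, Theorem 5 corresponds to $O(kK)$ LOO calls, which is below $K^2$ when $k$ is small compared with $K$. For spanning tree and path polytopes the additional directions are considerably cheaper [DFU20, Appendix A]. We report no numerical experiments.

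**Related work and comparison.** The oracles and the identification argument in Lemma 12(a) are from [DFU20], which builds on spectral Frank-Wolfe [DFXY20]. The matrix case of Lemma 2 is a variant of [DFXY20, Lemma 5] that needs no eigengap. Linear convergence from an eigengap for rank-one solutions is due to Garber [Gar19], who also analyzed away steps under strict complementarity [Gar20].

The closest later work is [Gar25]. We take from it the use of (3) in place of quadratic growth, and the idea of allowing a gap at an index beyond $r_\star$. It obtains the $1/T^2$ rate on polytopes and matrix sets after a burn-in that is quadratic in $1/\delta$. On polytopes it also gives a bound linear in $1/\delta$, at the price of the ambient dimension and a geometric constant. Its polytope method uses only the ordinary LOO.

Another line of work assumes quadratic growth. It includes away-step and decomposition-invariant methods on polytopes [LJ15, Gar26a], block Frank-Wolfe [AHHL17], and recent methods for the spectrahedron [Gar26b, QWZ26]. Those rates depend on $\gamma$, and several need no complementarity. They are not comparable with ours and can be better when $\gamma$ is much larger than $\delta/D^2$.

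Changing the objective to exploit an oversized support is similar in spirit to the adaptive regularization of Axiotis and Sviridenko [AS20], which addresses sparsity constraints under a restricted condition number. Appendices C and D adapt the accelerated scheme of [AT06, Tse08], in the primal and the dual respectively. See [WA18] for the primal-dual view, and [CX26] for acceleration of conditional gradient methods with a Lipschitz oracle. Theorem 9 uses the classical resisting-oracle technique; compare [Lan13, GL26].

**Future work.** We do not know the optimal complexity when $k/r_\star$ is close to one, for randomized methods, or on the matrix sets. As in [DFU20], $r_\star$ counts the vertices of the optimal face, and this number can be much larger than its dimension.

## References

- [AHHL17] Z. Allen-Zhu, E. Hazan, W. Hu, Y. Li. Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls. NeurIPS, 2017.
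- [AS20] K. Axiotis, M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. arXiv:2006.14571.
- [AT06] A. Auslender, M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. 16, 2006.
- [CX26] L. Chen, Z. Xu. Acceleration of generalized conditional gradient methods. arXiv:2610.25473.
- [DFU20] L. Ding, J. Fan, M. Udell. $k$FW: A Frank-Wolfe style algorithm with stronger subproblem oracles. arXiv:2006.16142.
- [DFXY20] L. Ding, Y. Fei, Q. Xu, C. Yang. Spectral Frank-Wolfe algorithm: strict complementarity and linear convergence. arXiv:2006.01719.
- [FW56] M. Frank, P. Wolfe. An algorithm for quadratic programming. Naval Res. Logist. Quart. 3, 1956.
- [Gar19] D. Garber. Linear convergence of Frank-Wolfe for rank-one matrix recovery without strong convexity. arXiv:1912.01467.
- [Gar20] D. Garber. Revisiting Frank-Wolfe for polytopes: strict complementarity and sparsity. arXiv:2006.00558.
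- [Gar25] D. Garber. Accelerated Frank-Wolfe algorithms: complementarity conditions and sparsity. arXiv:2511.02821.
- [Gar26a] D. Garber. Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243.
- [Gar26b] D. Garber. Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569.
- [GL26] B. Grimmer, N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.
- [Jag13] M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. ICML, 2013.
- [Lan13] G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550.
- [LJ15] S. Lacoste-Julien, M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. NeurIPS, 2015.
- [Nes04] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
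- [QWZ26] H. Qi, H. Wang, L. Zhang. Rank-adaptive and linearly convergent Frank-Wolfe method over spectrahedron via nonconvex oracle. arXiv:2609.08522.
- [Tse08] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
- [WA18] J.-K. Wang, J. Abernethy. Acceleration through optimistic no-regret dynamics. NeurIPS, 2018.

## A Lemmas on the search set

**Proof of Lemma 2 for the matrix sets.** Write the atom as $v=ab^\top$ with unit vectors $a,b$. On the spectrahedron take $b=a$ and $Q=P$. Choose $\alpha,\beta\in[0,\pi/2]$ with $\|Pa\|=\cos\alpha$ and $\|Qb\|=\cos\beta$. Put
$$\mu=1-\cos\alpha\cos\beta,\qquad w=PvQ+\mu u .$$
Since $PvQ\in(1-\mu)S$, we have $(w,\mu)\in\widehat S$.

With $P^\perp=I-P$ and $Q^\perp=I-Q$, we have $y=PyQ+P^\perp yQ^\perp$. Thus
$$\langle y,v-PvQ\rangle=(P^\perp a)^\top y\,(Q^\perp b).$$
On the spectrahedron this is at least $\ell_{k+1}(y)\sin^2\alpha=\mu\,\ell_{k+1}(y)$. On the nuclear norm ball it is at least $-\sigma_{k+1}(y)\sin\alpha\sin\beta\ge\mu\,\ell_{k+1}(y)$, because $\cos(\alpha-\beta)\le1$. In both cases $\langle y,w-v\rangle\le-\mu\theta$.

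Finally, $u=PuQ$ is orthogonal to $v-PvQ$, and $\|u\|\le1$. Therefore $\|w-v\|^2\le\mu^2+1-(1-\mu)^2=2\mu$. ∎

**Lemma 12.** *Let $S$ be the search set for $y$.*

*(a) On a polytope or group norm ball, $D\|y-y_\star\|<\xi$ implies $x_\star\in S$.*

*(b) On a matrix set, suppose $0<\zeta\le\xi$ and $\|y-y_\star\|\le\zeta/4$. Then for every $y'$,*
$$\min_{w\in S}\langle y',w\rangle\le\ell_1(y')+\|y'-y\|^2/\zeta .$$

*Proof.* (a) The point $x_\star$ is a convex combination of atoms $v$ with $\langle y_\star,v\rangle=\ell_1(y_\star)$. Suppose one of them is not in $S$. Then $v,v_1,\dots,v_k$ belong to $k+1$ distinct vertices or groups, so some $v_i$ has $\langle y_\star,v_i-v\rangle\ge\xi$. But $\langle y,v_i-v\rangle\le0$, which forces $D\|y-y_\star\|\ge\xi$.

(b) Weyl's inequality gives $\ell_{k+1}(y)-\ell_1(y)\ge\zeta/2$. Apply Lemma 2 with $u=v_1$ to a minimizer $v$ of $\langle y',\cdot\rangle$. The resulting $w$ lies in $S$, and
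$$\langle y',w-v\rangle\le\|y'-y\|\sqrt{2\mu}-\mu\zeta/2\le\|y'-y\|^2/\zeta.\qquad∎$$

## B Proof of Theorem 6

We prove a slightly more general bound. Let $0<d\le\bar\Delta$, and suppose that $g_0,\dots,g_{T-1}>\varepsilon$. We show that

$$T\le8\Big(1+\frac{18L}{d}\Big)\log\Big(4+\frac{2d}{\varepsilon}\Big). \tag{10}$$

Taking $d=\bar\Delta$ gives the theorem. Under strict complementarity with $k\ge2r_\star$, we may take $d=\delta/2$.

Split the indices $0,\dots,T-1$ into *stages*, each beginning with a reset. A reset sets $\rho=g_t/(2m_t)>\varepsilon/2$. Lemma 4 and $D\le2$ show that the discount of every stage satisfies
$$\bar\Delta/2\le\rho\le\bar\Delta/2+4L .$$

Fix a stage with discount $\rho$. Put $H_t=h_t-\rho m_t=\Psi_t-\rho$, which lies in $[-\rho,\rho]$. If $t$ is in the stage but is not its first index, then $g_t\ge\frac32\rho m_t$. So $\hat g_t=g_t-\rho m_t$ satisfies
$$\hat g_t\ge g_t/3>\varepsilon/3,\qquad \hat g_t\ge H_t,\qquad \hat g_t\ge\rho m_t/2\ge-H_t/2 .$$
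Hence $5\hat g_t\ge\varepsilon+|H_t|$. By (7) and (8),
$$H_{t-1}-H_t\ge\frac{e_{t-1}^2}{2L}\ge\frac\rho L\,\hat g_t\ge\frac{\rho}{5L}\,(\varepsilon+|H_t|).$$

Let $\phi(H)=\int_0^H\frac{ds}{\varepsilon+|s|}$. Since $|H_t+s|\le|H_t|+s$ for $s\ge0$,
$$\phi(H_{t-1})-\phi(H_t)\ge\log\Big(1+\frac\rho{5L}\Big).$$
On $[-\rho,\rho]$ the function $\phi$ varies by $2\log(1+\rho/\varepsilon)$. The stage therefore has at most
$$1+\frac{2\log(1+\rho/\varepsilon)}{\log(1+\rho/(5L))}\le1+2\Big(1+\frac{5L}{\rho}\Big)\log\Big(1+\frac\rho\varepsilon\Big)$$
indices.

Number the stages $j=0,1,\dots$ backwards from the last one. Stage $j$ has $\rho\ge\frac{\bar\Delta}2(4/3)^j$, and $\rho\le\bar\Delta/2+4L$.

*The case $d=\bar\Delta$.* Using $\rho\le\bar\Delta/2+4L$, the length of a stage is at most
$$(\bar\Delta+18L)\,\frac{\frac12+\log(1+\rho/\varepsilon)}{\rho},$$
which decreases in $\rho$. Summing over the stages gives
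$$T\le2\Big(1+\frac{18L}{\bar\Delta}\Big)\sum_{j\ge0}\Big(\frac34\Big)^j\Big[\frac12+\log\Big(1+\frac{\bar\Delta}{2\varepsilon}\Big)+j\log\frac43\Big].$$
Now $\sum_j(3/4)^j=4$, $\sum_jj(3/4)^j=12$ and $\frac12+3\log\frac43<\log4$. This proves (10) for $d=\bar\Delta$, and hence the theorem.

*The case $d<\bar\Delta$.* We use this case only up to an absolute constant, and prove (10) in that form.

If $\bar\Delta\le L$, the bound just proved is at most $152(L/\bar\Delta)\log(4+2\bar\Delta/\varepsilon)$. This expression decreases in $\bar\Delta$, so we may replace $\bar\Delta$ by $d$.

If $\bar\Delta>L$, the discounts all lie within a factor $9$ of one another, so there are at most eight stages. In each of them $\rho>L/2$, so $\log(1+\rho/(5L))\ge c\log(2+\rho/L)$ for an absolute constant $c>0$. Also
$$\log(1+\rho/\varepsilon)\le\log(2+\rho/L)+\log(1+L/\varepsilon).$$
The first bound on the length of a stage then gives $T=O(\log(2+L/\varepsilon))$. Finally, $\log(2+L/\varepsilon)=O\big((1+L/d)\log(2+d/\varepsilon)\big)$ for every $d>0$. For $d\ge L$ this is immediate, and for $d<L$ it follows because $z\mapsto\log(2+z/\varepsilon)/z$ is decreasing.

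So (10) holds as written for $d=\bar\Delta$, and up to an absolute factor for every $0<d\le\bar\Delta$. This gives Theorem 6 and the estimate stated after it. ∎

## C Proof of Theorem 7

**The method.** Put $\eta=2(\log T)/T<1$ and $\rho=2C\eta$. Let $\eta_t=\eta$ for $0\le t\le T$. For $t>T$, let $\eta_t\in(0,1)$ solve $\eta_t^2=(1-\eta_t)\eta_{t-1}^2$.

Let $x_0=z_0$ minimize the linearization of $f$ at any feasible point, so that $h(x_0)\le C/2$. Set $m_0=0$. For $t=1,\dots,2T$, call the $k$LOO with input
$$y=\nabla f(p_t),\qquad p_t=(1-\eta_t)x_{t-1}+\eta_tz_{t-1}.$$
Form $\widehat S$ with the centroid, and set
$$(z_t,\nu_t)\in\operatorname*{arg\,min}_{(z,\nu)\in\widehat S}\ \langle y,z\rangle-\rho\nu+L\eta_t\|z-z_{t-1}\|^2,$$
$$(x_t,m_t)=(1-\eta_t)(x_{t-1},m_{t-1})+\eta_t(z_t,\nu_t).$$

**Analysis.** Put $d=z_t-z_{t-1}$ and $R_t=\|z_t-x_\star\|^2$. Apply Lemma 2 to $v=x_\star$. On all four sets it gives $(w,\mu)\in\widehat S$ with $\langle y,w-x_\star\rangle\le0$ and $\|w-x_\star\|^2\le\mu D^2$. The optimality condition for $(z_t,\nu_t)$ yields
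$$\langle y,z_t-x_\star\rangle-\rho\nu_t\le2L\eta_t\langle d,x_\star-z_t\rangle+2L\eta_t\langle d,w-x_\star\rangle-\rho\mu .$$
We have
$$2\langle d,x_\star-z_t\rangle=R_{t-1}-R_t-\|d\|^2,\qquad 2\langle d,w-x_\star\rangle\le\tfrac12\|d\|^2+2\mu D^2 .$$
Since $\rho\ge2C\eta_t$, it follows that
$$\langle y,z_t-x_\star\rangle-\rho\nu_t\le L\eta_t\big(R_{t-1}-R_t-\tfrac12\|d\|^2\big).$$

Smoothness and convexity at $p_t$ give
$$h(x_t)\le(1-\eta_t)h(x_{t-1})+\eta_t\langle y,z_t-x_\star\rangle+\tfrac12L\eta_t^2\|d\|^2 .$$
So $H_t=h(x_t)-\rho m_t$ satisfies $H_t\le(1-\eta_t)H_{t-1}+L\eta_t^2(R_{t-1}-R_t)$.

Define $E_t=H_t-L\eta_t^2(D^2-R_t)$. Since $\eta_t^2\ge(1-\eta_t)\eta_{t-1}^2$ for all $t$, we obtain $E_t\le(1-\eta_t)E_{t-1}$. Moreover $E_0\le C/2$, and
$$\prod_{t=1}^{2T}(1-\eta_t)\le T^{-2}\,\frac{\eta_{2T}^2}{\eta^2}\le\eta_{2T}^2 .$$
For $t>T$ we have $1/\eta_t\ge1/\eta_{t-1}+1/2$, so $\eta_{2T}\le2/T$. Therefore $H_{2T}\le\frac32C\eta_{2T}^2\le6C/T^2$.

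The hypothesis on $T$ says that $\rho\le\Delta/2$. As in Lemma 4, $\Delta m_t\le h(x_t)$. Hence $h(x_{2T})\le2H_{2T}\le12C/T^2$.

Finally, (3) and $T\ge8C/\Delta$ give
$$D^2\|\nabla f(x_{2T})-y_\star\|^2\le24C^2/T^2<\Delta^2\le\xi^2 .$$
By Lemma 12(a), the next search set contains $x_\star$. ∎

## D Proof of Theorem 8

**The switch.** While running Algorithm 1, compute
$$\beta_t=\sqrt{2Lg_t},\qquad \zeta_t=\ell_k(y_t)-\ell_1(y_t)-2\beta_t .$$
Switch at the first $t$ with $\zeta_t\ge4\beta_t$.

Let $\xi'=\ell_k(y_\star)-\ell_1(y_\star)\in[\Delta,\xi]$. By (3), $\|y_t-y_\star\|\le\beta_t$, so Weyl's inequality gives $\xi'-4\beta_t\le\zeta_t\le\xi'$. The test is thus passed whenever $g_t\le\Delta^2/(128L)$. By Theorem 6, this happens within $O((L/\Delta)\log(2L/\Delta))$ iterations. At the switch, $\zeta=\zeta_t$ satisfies $\Delta/2\le\zeta\le\xi$.

Also $g_t\le9L$ throughout. For $t=0$ this follows from Lemma 4. For $t\ge1$, (7) gives $e_{t-1}^2\le2L\Psi_{t-1}\le4L\rho_{t-1}$, and then (8) gives $g_t\le\rho_{t-1}+2L\le9L$.

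**The momentum iteration.** Restart the index at the switching point. Let $\eta\in(0,1)$ solve $\eta^2=(1-\eta)\zeta/(2L)$, and put $\bar y_0=y_0$. Call the $k$LOO with input $q_t=(1-\eta)\bar y_t+\eta y_t$, and set
$$w_t\in\operatorname*{arg\,min}_{w\in S_t}f\big((1-\eta)x_t+\eta w\big),\qquad x_{t+1}=(1-\eta)x_t+\eta w_t,$$
$$y_{t+1}=\nabla f(x_{t+1}),\qquad \bar y_{t+1}=(1-\eta)\bar y_t+\eta y_{t+1}.$$

**Analysis.** Let $\lambda_t$ be the linearization of $f$ at $x_t$. Define affine minorants of $f$ by $A_0=\lambda_0$ and $A_{t+1}=(1-\eta)A_t+\eta\lambda_{t+1}$. The slope of $A_t$ is $\bar y_t$. Put $G_t=f(x_t)-\min_\Omega A_t\ge h(x_t)$. Then $G_0$ is the Frank-Wolfe gap at the switch, so $G_0\le\zeta^2/(32L)$.

We prove by induction that $G_{t+1}\le(1-\eta)G_t$. By (2) and Jensen's inequality, $A_t(x_\star)\le f(x_\star)-\|\bar y_t-y_\star\|^2/(2L)$. Together with (3), this gives
$$\|y_t-y_\star\|^2+\|\bar y_t-y_\star\|^2\le2LG_t\le\zeta^2/16 .$$
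So $\|q_t-y_\star\|\le\zeta/4$.

Now $\|\bar y_{t+1}-q_t\|=\eta e_t$, and $w_t$ minimizes $\lambda_{t+1}$ over $S_t$. Lemma 12(b) gives
$$\min_\Omega A_{t+1}\ge\min_{S_t}A_{t+1}-\frac{\eta^2e_t^2}{\zeta}\ge(1-\eta)\min_\Omega A_t+\eta\lambda_{t+1}(w_t)-\frac{\eta^2e_t^2}{\zeta}.$$
Since $\lambda_{t+1}$ is affine, (2) gives
$$\eta\lambda_{t+1}(w_t)=f(x_{t+1})-(1-\eta)\lambda_{t+1}(x_t)\ge f(x_{t+1})-(1-\eta)\Big(f(x_t)-\frac{e_t^2}{2L}\Big).$$
The terms in $e_t^2$ cancel by the choice of $\eta$, which leaves $G_{t+1}\le(1-\eta)G_t$.

The theorem follows from $G_0\le9L$ and $1/\eta\le1+\sqrt{2L/\zeta}\le1+2\sqrt{L/\Delta}$. ∎

## E Proof of Proposition 10

A $k$DS step does at least as well as a Frank-Wolfe step with line search. The standard recursion therefore gives $h_t\le2C/(t+2)$ for $t\ge1$ [Jag13, Theorem 1]. By (3), $\|y_t-y_\star\|^2\le4LC/(t+2)$.

On a polytope or group norm ball, Lemma 12(a) applies once $t\ge4C^2/\xi^2$. The search set then contains $x_\star$, so $x_{t+1}$ is optimal.

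On a matrix set, $\|y_t-y_\star\|\le\xi/4$ once $t\ge64LC/\xi^2$. Inequalities (7) and (9) hold with zero discount. Combining them with Lemma 12(b) for $\zeta=\xi$ gives
$$h_{t+1}\le g_{t+1}\le\min_{w\in S_t}\langle y_{t+1},w\rangle-\ell_1(y_{t+1})\le\frac{e_t^2}{\xi}\le\frac{2L}{\xi}\,(h_t-h_{t+1}).$$
Rearranging proves the claim. ∎
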